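# IRMv1 Learns Invariant Features from Scratch, and ERM Pre-training Can Prevent It

Claude

*Autonomous unpublished manuscript*

## Abstract

The IRMv1 objective for out-of-distribution (OOD) generalization is normally switched on only after a period of empirical risk minimization (ERM). The accepted reason is that IRMv1 can select among learned features but cannot learn them itself. We prove that it can. From a small random initialization, and for every sufficiently large penalty weight $\lambda$, gradient flow on IRMv1 reaches the optimal invariant risk up to $O(1/\lambda)$. Gradient descent on finite samples reaches any fixed accuracy. The theorem allows any number of additive spurious features, and it covers nonlinear convolutional networks and nonlinear invariant features. The network escapes the zero predictor by amplifying a feature that is *uncorrelated* with the label. This step can be very slow, which accounts for the apparent absence of learning. Finally, we give a Gaussian problem on which IRMv1 from scratch has OOD error below 1%, while a fixed amount of ERM pre-training forces error above 99% for every penalty weight.

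## 1 Introduction

Invariant risk minimization [1] uses several training environments to find features whose relation to the label is stable. Its practical form, IRMv1, adds a heavily weighted nonconvex penalty to the training loss. In experiments it makes almost no progress from a random initialization, and its final accuracy depends on the length of an ERM warm-up [3, 17].

Chen et al. [2] analyzed this behavior for a two-layer CNN on two-bit data. They showed that no feature has been learned by the time the penalty becomes small. They also showed, for one choice of environments, that the first IRMv1 step after ERM convergence moves in the right direction. They concluded that IRMv1 cannot learn new features, so that the quality of pre-training limits OOD performance. Both results concern the very beginning of IRMv1 training, which leaves the main question open:

> *Where does gradient training on IRMv1 end, and does it need ERM to get there?*

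First, we prove that IRMv1 from scratch ends near the optimal invariant predictor (Theorem 4.1). This holds on the data of [2], on Gaussian data, and for XOR-type features learned by a quadratic CNN (Corollary 4.2). To our knowledge, it is the first global convergence guarantee for gradient training of IRMv1.

Second, we explain why training looks stalled. In the linear CNN of [2], the invariant weight can grow only as fast as the weights on the *noise patch* allow. This takes time of order at least $\sigma_p^{-2}$, where $\sigma_p$ is the noise level. If the noise patch is deleted, learning never starts (Proposition 4.3).

Third, pre-training can be the cause of failure. It can carry the model across a barrier that IRMv1 cannot cross back, whatever the penalty weight (Theorem 4.4).

## 2 Related Work

**On the solutions of IRMv1.** Rosenfeld et al. [11] and Kamath et al. [8] study whether minimizers of IRM objectives are invariant. Arjovsky et al. [1] observe that the feasible set can have several components, one of which contains zero. Huh and Baidya [7] find that zero is an isolated local optimum in a two-dimensional model. Our results show that one additional noise coordinate can remove this trap. Wang, He and Cui [14] describe equilibria of invariance penalties through local expansions.

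**On optimization for invariant learning.** The closest work is [2]. Its Theorem 4.2 is proved for a training time of order $1/\lambda$, up to logarithms, which corresponds to the first phase of our analysis. Global guarantees are known for other methods. These include subspace recovery for Gaussian data [13], negative-weight robust optimization for linear regression [15], and environment-wise SGD for matrix sensing [16]. We analyze IRMv1 itself, without modification.

**Tools from elsewhere.** Requiring stationarity under rescaling is Nehari's constraint [10]. The equality of loss and prediction entropy at the optimal temperature is familiar from calibration [6]. We also use a sign-change argument from total positivity [9], symmetric initialization [4], and a conservation law in the spirit of [5].

## 3 Preliminaries and Problem Definition

**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms, $D$ for Jacobians, and $\partial_\zeta$ for the derivative in a parameter direction $\zeta$. The standard basis of $\mathbb R^K$ is $\mathbf e_1,\dots,\mathbf e_K$. Positive constants $C,k$ may change from line to line. Set
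$$\ell(t)=\log(1+e^{-t}),\qquad g(t)=t\ell'(t).$$

**Definition 3.1 (Data model).** A sample consists of a label $y\in\{\pm1\}$, an invariant part $x$ that includes any noise, and spurious features $s\in\mathbb R^K$.

- The law of $(x,y)$ is the same in every environment.
- In each of the $N$ training environments, $S=ys$ is independent of $(x,y)$ and has finite moments of all orders.
- The training means $\mu_e=\mathbb E_eS$ affinely span $\mathbb R^K$.

The *two-bit data* of [2] are a special case. The label is uniform, and the input has two patches, $z\mathbf v_1+s\mathbf v_2$ and $\xi$. Here $\mathbf v_1,\mathbf v_2$ are the first two basis vectors of $\mathbb R^d$, and
$$z=y\,\mathrm{Rad}(\alpha),\qquad s=y\,\mathrm{Rad}(\beta_e),\qquad \xi\sim\mathcal N\big(0,\sigma_p^2(I-\mathbf v_1\mathbf v_1^\top-\mathbf v_2\mathbf v_2^\top)\big).$$
Each $\mathrm{Rad}(\delta)$ is an independent sign that equals $-1$ with probability $\delta$. We take $x=(z,\xi)$, $d\ge3$, $\alpha<1/2$, and two environments with $\beta_1\ne\beta_2$.

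**Network model.** We consider networks whose output decomposes as
$$f_\theta(x,s)=h_\theta(x)+b_\theta\cdot s.$$
The learner does not need to know this decomposition. We assume that $h_\theta$ and $b_\theta$ are $C^3$ in $\theta$. On each bounded parameter set, $h_\theta(x)$ and its first three derivatives are dominated by a function of $x$ with finite moments of all orders. A pair $(h,b)$ is *tangent at $\theta$ along $\zeta$* if $(\partial_\zeta h_\theta,\partial_\zeta b_\theta)=(h,b)$.

**ERM and OOD objectives.** Let $L_e=\mathbb E_e\ell(yf_\theta)$, $c_e=\mathbb E_e g(yf_\theta)$ and $c=(c_e)_e$. The ERM and IRMv1 objectives are
$$L=\sum_eL_e,\qquad J=L+\lambda|c|^2 .$$
Hats denote their empirical versions, with at least $n$ independent samples per environment. The *invariant risk* is $R(h)=\mathbb E\,\ell(yh(x))$. Since $\ell$ is 1-Lipschitz, every environment, seen or unseen, satisfies
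$$|L_e(\theta)-R(h_\theta)|\le |b_\theta|\,\mathbb E_e|s|.\tag{1}$$

**Assumptions.** Let $t_*\approx2.3994$ be the positive solution of $t\tanh(t/2)=2$, and put $\alpha_*=\frac12-\frac1{t_*}\approx0.0832$.

**Assumption 3.2 (Label noise or log-concavity).** One of the following holds.

(a) The posterior $\pi(x)=\Pr(y=1\mid x)$ lies in $(0,1)$ almost surely, and the Bayes error $\alpha=\mathbb E\min\{\pi,1-\pi\}$ exceeds $\alpha_*$.

(b) Each $h_\theta$ is linear in $x$, and $yx$ has a log-concave density that is positive near the origin.

**Assumption 3.3 (Trainability).** There is an integrable $h^*$ with $R^*:=R(h^*)<\log2$ and $R^*\le R(h_\theta)$ for all $\theta$. There is a base point $\bar\theta$ with $(h_{\bar\theta},b_{\bar\theta})=(0,0)$, at which $(h^*,0)$ and all $(0,\mathbf e_j)$ are tangent. There are $p\in\{0,1\}$, $q_0>0$, and a homogeneous quadratic map $Q$, possibly zero, such that:

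(a) $DQ(\theta)[\nabla_\theta f_\theta(x,s)]=0$ for all parameters and inputs.

(b) For each $\gamma>0$ there is $B_\gamma$ with the following property. Whenever
$$|Q(\theta)-Q(\bar\theta)|\le q_0,\qquad |b_\theta|\le1,\qquad R(h_\theta)\le\log2-\gamma,$$
the pairs $(h_\theta,b_\theta)$, $(h^*,0)$ and $(0,\mathbf e_j)$ are tangent at $\theta$ along directions of norm at most $B_\gamma(1+|\theta|)^p$.

This assumption does not involve the penalty. It says that the network can rescale its output, move toward $h^*$, and adjust its spurious weights. The map $Q$ records a quantity that gradient flow conserves. We verify the assumption for three architectures below.

**Assumption 3.4 (A useless feature).** Some pair $(h,0)$ with $h\not\equiv0$ and $\mathbb E[yh(x)]=0$ is tangent at $\bar\theta$.

Functions are identified when they agree almost surely. Let $\Pi$ be the orthogonal projection onto
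$$\mathcal V=\{\zeta:\ \partial_\zeta b_{\bar\theta}=0,\ \mathbb E[y\,\partial_\zeta h_{\bar\theta}]=0\}.$$
Call a direction $\omega$ *generic* if $\partial_{\Pi\omega}h_{\bar\theta}\not\equiv0$. By Assumption 3.4, the other directions form a proper subspace. A standard Gaussian direction is therefore generic almost surely.

## 4 Theoretical Understanding of IRM Feature Learning from Scratch

### 4.1 IRMv1 Learns the Invariant Features

**Theorem 4.1.** Suppose Assumptions 3.2–3.4 hold. Let $\omega$ be generic, and initialize at $\theta_0=\bar\theta+\sigma_0\omega$ with any sufficiently small $\sigma_0>0$.

(a) There is $C$ such that, for all $\lambda\ge C$ and $t\ge2$, gradient flow on $J$ satisfies
$$R(h_{\theta_t})-R^*+\lambda|b_{\theta_t}|^2\ \le\ \frac C\lambda+\begin{cases}C/t,&p=0,\\ C/\log t,&p=1.\end{cases}$$

(b) For all $\varepsilon,\delta>0$ there are $T,C$ with the following property. Let $\lambda\ge C$, $n\ge C\lambda$ and $0<\eta\le1/(C\lambda)$. With probability at least $1-\delta$, after $\lceil T/\eta\rceil$ steps of gradient descent on $\hat J$ with step size $\eta$,
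$$R(h_\theta)-R^*+|b_\theta|\le\varepsilon .$$

The constants may depend on the data distribution, the network and $\theta_0$. They do not depend on $\lambda,t,\eta$ or $n$.

By (a), the spurious weights are eventually $O(1/\lambda)$. By (1), the loss in any fixed test environment with $\mathbb E_e|s|<\infty$ is then $R^*+O(1/\lambda)$.

The proof is in Appendices B.1–B.3 and rests on two facts. First, $L-\sum_ec_e$ is the total entropy of the predictions. Where the penalty vanishes, IRMv1 therefore minimizes entropy, and the zero predictor is the *worst* feasible point. A useless feature survives the initial decay of the penalty and places the objective strictly below its value at zero. Second, below that level and near $b=0$, the objective obeys a convexity inequality with error $O(1/\lambda)$.

**Corollary 4.2.** Theorem 4.1 applies in each of the following settings.

1. **Linear networks** ($p=0$). Here $h_\theta(x)=v_\theta\cdot x$, the map $\theta\mapsto(v_\theta,b_\theta)$ is linear and onto, and $\bar\theta=0$. We require Assumption 3.2, $\dim x\ge2$, $\mathbb E[xx^\top]\succ0$ and $\mathbb E[yx]\ne0$.

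2. **Nonlinear CNNs on two-bit data** ($p=1$). Let $\alpha>\alpha_*$ and $\sigma_p>0$. Train both layers of
$$f_\theta=\sum_{r=1}^m a_r\big[\psi(w_r\cdot(z\mathbf v_1+s\mathbf v_2))+\psi(w_r\cdot\xi)\big],$$
at any width $m$. The activation is odd and $C^3$, with bounded derivatives and $\inf\psi'>0$; an example is $t+\tanh t$. The base point has zero filters and $a\ne0$. Here $h^*=z\log\frac{1-\alpha}{\alpha}$.

3. **Quadratic CNNs** ($p=0$). The input has invariant patches $x_1,\dots,x_P\in\mathbb R^d$ with finite moments of all orders, and spurious patches $s_j\mathbf v_j$ with $s_j\in\{\pm1\}$. The unknown $\mathbf v_j$ are orthonormal and orthogonal to the invariant patches. Prepend a coordinate $1$ to every patch $u$ to get $\tilde u$, and let
$$f_\theta=\frac1m\sum_{u}\big(|W_+^\top\tilde u|^2-|W_-^\top\tilde u|^2\big),\qquad W_\pm\in\mathbb R^{(d+1)\times m}.$$
The base point has $W_+=W_-$ of rank $d+1$, at any scale. Let $\mathcal H$ be the space of functions $\sum_iq(x_i)$ with $\deg q\le2$. We require Assumption 3.2(a), $\dim\mathcal H\ge2$, and $\mathbb E[yh]\ne0$ for some $h\in\mathcal H$. Here $h^*$ minimizes $R$ over $\mathcal H$.

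Case 1 includes the linear CNN and the data distribution simulated in [2], where $\alpha=0.25$. It also includes the linear Gaussian model of [11] with $K+1$ environments in general position, with no restriction on the Bayes error. In case 3, suppose the label is the XOR of two unknown coordinates of a uniform sign vector, flipped with probability $1/4$. Then IRMv1 learns the XOR from scratch, although no linear function of that vector is correlated with the label.

### 4.2 Why Learning Appears to Stop

Consider the CNN of [2] with linear activation on two-bit data. It computes
$$f=Az+bs+u\cdot\xi,\qquad (A,b,u)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,w_{j,r},$$
where $u$ collects the last $d-2$ coordinates. Let $\varsigma=\sigma_p|u|$ be the standard deviation of the noise in the output.

**Proposition 4.3.** There are $r,k,C>0$, depending only on $\alpha,\beta_1,\beta_2,m$, with the following property. Let $0\le\sigma_p\le1$, $\lambda\ge C$ and $|(A_0,b_0)|\le r$. As long as $\varsigma_0e^{C\sigma_p^2(1+t)}\le r$, gradient flow on $J$ satisfies
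$$\varsigma_t\le\varsigma_0e^{C\sigma_p^2(1+t)},\qquad |(A_t,b_t)|\le C\big(e^{-k\lambda t}+\lambda^{-1}+\varsigma_t^2\big).$$

If $\sigma_p=0$, both feature weights decay to $O(1/\lambda)$ and stay there. Assumption 3.4 therefore cannot be dropped. If $\sigma_p>0$, learning takes time of order at least $\sigma_p^{-2}\log(1/\varsigma_0)$ for small $\varsigma_0$. At step size $O(1/\lambda)$, this time corresponds to at least order $\lambda/\sigma_p^2$ steps. That ratio is $10^{12}$ for the parameters simulated in [2].

### 4.3 Limitations of ERM Pre-training

Let $y$ be uniform. Independently of $y$ and of each other, let
$$yx\sim\mathcal N((3,0),I_2),\qquad S\sim\mathcal N(\mu_e,\tau^2),$$
with training means $\mu_1=1$ and $\mu_2=2$. Train $f_\theta=v\cdot x+bs$ by gradient flow in $\theta=(v,b)$.

**Theorem 4.4.** There are $\tau>0$, a time $T_0$ and a test mean $\mu_{\rm te}$ such that the following hold for every initialization as in Theorem 4.1 with $|\theta_0|\le1$.

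(a) For all sufficiently large $\lambda$, IRMv1 from scratch has test error below 1% at all sufficiently large times.

(b) After ERM pre-training for any time $T\ge T_0$, IRMv1 has test error above 99% at all times, for every $\lambda\ge0$.

The threshold $T_0$ does not depend on $\lambda$. Neither a stronger penalty nor longer training undoes the pre-training.

## 5 Conclusions

In the models studied here, IRMv1 learns the optimal invariant predictor without help from ERM. It needs a feature uncorrelated with the label in order to leave the zero predictor, and it is slow when that feature is weak. Pre-training avoids this slow phase, but it can also place the model where the invariant predictor is unreachable.

## References

[1] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[2] Y. Chen, W. Huang, K. Zhou, Y. Bian, B. Han, J. Cheng. Understanding and improving feature learning for out-of-distribution generalization. NeurIPS, 2023.

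[3] Y. Chen et al. Pareto invariant risk minimization: Towards mitigating the optimization dilemma in out-of-distribution generalization. ICLR, 2023.

[4] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[5] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[6] C. Guo, G. Pleiss, Y. Sun, K. Weinberger. On calibration of modern neural networks. ICML, 2017.

[7] D. Huh, A. Baidya. The missing invariance principle found: The reciprocal twin of invariant risk minimization. arXiv:2205.14546, 2022.

[8] P. Kamath, A. Tangella, D. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? AISTATS, 2021.

[9] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[10] Z. Nehari. On a class of nonlinear second-order differential equations. Trans. Amer. Math. Soc. 95, 1960.

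[11] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.

[12] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[13] H. Wang, H. Si, B. Li, H. Zhao. Provable domain generalization via invariant-feature subspace recovery. ICML, 2022.

[14] P. Wang, Y. He, P. Cui. From objectives to what models learn: A Landau theory of invariant learning. arXiv:2608.09396, 2026.

[15] Z. Wang, Y. Hu, P. Bühlmann, Z. Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.

[16] Y. Xu, Y. Gu, C. Fang. The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. NeurIPS, 2024.

[17] J. Zhang, D. Lopez-Paz, L. Bottou. Rich feature construction for the optimization-generalization dilemma. ICML, 2022.

## Appendix A: Limitations and Future Directions

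Our analysis requires spurious features that enter the output additively, and at least $K+1$ environments. It does not cover shifts in the law of $x$, weight decay, or networks that memorize the sample. We do not track how the constants depend on the dimension or on $\sigma_0$. Case 2 of Corollary 4.2 trains the second layer, which is fixed in [2].

For two-bit data with $\alpha\le\alpha_*$, we do not determine the limit of training. This range contains the logistic-loss counterexample of [8], at $\alpha=0.05$, where the IRMv1 minimizer is not invariant.

## Appendix B: Proofs for theoretical results

### B.1 A convexity inequality near the invariant predictors

For a function $h$, put $U=yh(x)$ and
$$\bar c=\mathbb Eg(U),\qquad \kappa=\mathbb Eg'(U),\qquad H=\mathbb E[U^2\ell''(U)].$$
Then $\mathbb E[Ug'(U)]=\bar c+H$. The functions $\ell',\ell'',g',g'',g'''$ are bounded, and so are $t\ell''(t)$, $tg''(t)$ and $tg'''(t)$. Since $S$ is independent of $U$,
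$$L_e=R(h_\theta)+O(|b_\theta|),\qquad c_e=\bar c+\kappa\,\mu_e\cdot b_\theta+O(|b_\theta|^2),\tag{2}$$
uniformly in $h_\theta$. By the affine span condition, the linear map $\Lambda(t,b)=(t+\mu_e\cdot b)_e$ is injective.

**Lemma B.1.** If $U$ has a log-concave density and $\mathbb Eg(U)=0$, then $\mathbb Eg'(U)<0$.

*Proof.* The function $g$ is positive on $(-\infty,0)$ and negative on $(0,\infty)$. Hence $0$ is interior to the support of the density $\varphi$. Let $a$ be a supergradient of $\log\varphi$ at $0$, and put $\tilde\varphi(t)=e^{-at}\varphi(t)$. This function is nondecreasing for $t<0$, nonincreasing for $t>0$, and continuous at $0$. It is nonconstant because $\varphi$ is integrable. Log-concave densities have exponential tails, so integration by parts gives
$$\mathbb Eg'(U)=\mathbb E[g'(U)+ag(U)]=-\int g(t)e^{at}\,d\tilde\varphi(t)<0.\qquad\square$$

**Lemma B.2.** For every $\gamma>0$ there is $\nu>0$ such that $R(h_\theta)\le\log2-\gamma$ and $|\bar c|\le\nu$ imply $\kappa\le-\nu$ and $H\ge2\nu$.

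*Proof.* Suppose Assumption 3.2(a) holds. The function
$$q(t)=g'(t)+\tfrac12=\tfrac12\tanh\tfrac t2+\tfrac t4\big(1-\tanh^2\tfrac t2\big)$$
is odd and positive for $t>0$. Its derivative is $\ell''(t)(2-t\tanh\frac t2)$, so $\max|q|=q(t_*)=t_*/4$. Therefore every $h$ satisfies
$$\kappa=-\tfrac12+\mathbb E[(2\pi-1)q(h)]\le-\tfrac12+(1-2\alpha)\tfrac{t_*}4=-\tfrac{t_*}2(\alpha-\alpha_*).$$

It remains to exclude a sequence $h_i$ with $R(h_i)\le\log2-\gamma$, $\bar c\to0$ and $H\to0$. Along such a sequence, $\Pr(a\le|h_i|\le a')\to0$ for all $0<a<a'$. The function $\phi(t)=t/(1+e^t)$ is bounded on $[0,\infty)$ and vanishes at $0$ and $\infty$. Hence $\mathbb E\phi(|h_i|)\to0$. Since $g(t)=(-t)_+-\phi(|t|)$,
$$\mathbb E\big[\min\{\pi,1-\pi\}\,|h_i|\big]\le\bar c+\mathbb E\phi(|h_i|)\to0.$$
Thus $h_i\to0$ in probability. Fatou's lemma gives $\liminf R(h_i)\ge\log2$, a contradiction.

Now suppose Assumption 3.2(b) holds. Then $R(v\cdot x)\ge\mathbb E(-yv\cdot x)_+\ge k|v|$. The set of $v$ with $R\le\log2-\gamma$ is therefore compact, and it excludes $0$. On this set $H>0$. Linear images of log-concave laws are log-concave, so Lemma B.1 gives $\kappa<0$ wherever $\bar c=0$. The claim follows by continuity and compactness. $\square$

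**Lemma B.3.** For every $\gamma>0$ there are $r,C>0$ with the following property. Suppose $|b_\theta|\le r$, $|c|\le r$ and $L\le N(\log2-2\gamma)$. Then
$$|b_\theta|+|\bar c|\le C|c|.\tag{3}$$
If also $|Q(\theta)-Q(\bar\theta)|\le q_0$, there is a direction $\zeta$ with
$$|\zeta|\le C(1+|\theta|)^p,\qquad|\partial_\zeta c-c|\le C|c|^2,\qquad\partial_\zeta L\ge L-NR^*-C|c|.\tag{4}$$

*Proof.* Write $(h,b)=(h_\theta,b_\theta)$. For small $r\le1$, (2) gives $R(h)\le\log2-\gamma$ and $|\bar c|\le\nu$. By Lemma B.2, $\kappa\le-\nu$ and $\bar c+H\ge\nu$. Injectivity of $\Lambda$ and (2) give
$$|c|\ge k(|\bar c|+\nu|b|)-C|b|^2.$$
This proves (3) after decreasing $r$.

Put $U^*=yh^*(x)$ and define
$$\rho=\frac{\bar c+\mathbb E[g'(U)U^*]}{\bar c+H},\qquad V=\rho U-U^*,\qquad\chi=1-\frac{\mathbb E[g''(U)V]}{\kappa}.$$
Both $\rho$ and $\chi$ are bounded independently of $\theta$. They are chosen so that
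$$\mathbb E[g'(U)V]=\bar c,\qquad\mathbb E[g''(U)V]+\chi\kappa=\kappa.\tag{5}$$
By Assumption 3.3(b), the pair
$$(\rho h-h^*,\chi b)=\rho(h,b)-(h^*,0)+(\chi-\rho)(0,b)$$
is tangent along a direction $\zeta$ of the required norm.

Let $Z=b\cdot S$. Then $yf_\theta=U+Z$ and $\partial_\zeta(yf_\theta)=V+\chi Z$. For $F\in\{\ell'',g'''\}$ and $0\le a\le1$, we have $|UF(U+aZ)|\le C(1+|Z|)$. The Taylor remainders below are therefore uniform in $h$. By independence, (5) and (2),
$$\begin{aligned}\partial_\zeta c_e&=\mathbb E_e[g'(U+Z)(V+\chi Z)]\\&=\mathbb E[g'(U)V]+\big(\mathbb E[g''(U)V]+\chi\kappa\big)\mu_e\cdot b+O(|b|^2)\\&=c_e+O(|b|^2).\end{aligned}$$
Similarly, by convexity of $\ell$,
$$\begin{aligned}\partial_\zeta L_e&=\mathbb E[\ell'(U)(U-U^*)]+(\rho-1)\bar c+O(|b|)\\&\ge R(h)-R^*-C(|\bar c|+|b|).\end{aligned}$$
Together with (2) and (3), these give (4). $\square$

### B.2 Leaving the zero predictor

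We treat gradient descent and gradient flow together. Fix a ball $\mathcal B$ around $\bar\theta$ of radius at least $1$. Let $\Delta$ bound $\hat L-L$, $\hat c-c$ and their first derivatives on $\mathcal B$. Suppose the second derivatives of $\hat L$ and $\hat c$ are bounded on $\mathcal B$ by a fixed constant. The notation $o(1)$ refers to the limit
$$\lambda\to\infty,\qquad\eta\lambda\to0,\qquad\lambda\Delta^2\to0,\tag{6}$$
with $\sigma_0$ fixed. Iterate $i$ is assigned the time $t=i\eta$. The population flow is the case $\Delta=\eta=0$, in which the one-step inequality below is read as a differential inequality.

**Lemma B.4.** For generic $\omega$ and sufficiently small $\sigma_0>0$, there is $\gamma>0$ such that the following holds in the limit (6). At some time $t_1=o(1)$,
$$\hat J(\theta_{t_1})\le N(\log2-3\gamma),\qquad|b_{\theta_{t_1}}|=o(1).$$
The path up to time $t_1$ has length $O(\sigma_0)$, and each of its steps has length $o(1)$.

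*Proof.* Constants in this proof do not depend on $\sigma_0$.

*Step 1: the penalty has no flat points near $\bar\theta$ other than its zeros.* Let $\Psi(\theta)=(\bar c,-b_\theta/2)$. Then
$$D\Psi(\bar\theta)\zeta=-\tfrac12\big(\mathbb E[y\,\partial_\zeta h_{\bar\theta}],\ \partial_\zeta b_{\bar\theta}\big).$$
This map has kernel $\mathcal V$. The bound $\ell(t)\ge\log2-t/2$ implies $\mathbb E[yh^*]>0$, so the map is onto by Assumption 3.3.

Since $\kappa=-\frac12+O(|\theta-\bar\theta|)$, (2) gives $c=\Lambda\Psi+O(|\theta-\bar\theta||\Psi|)$. In particular $Dc(\bar\theta)=\Lambda D\Psi(\bar\theta)$, and
$$Dc^\top c=D\Psi(\bar\theta)^\top\Lambda^\top\Lambda\Psi+O(|\theta-\bar\theta||\Psi|).$$
On a small fixed ball $\mathcal B_0$ around $\bar\theta$, it follows that
$$|\Psi|\le C|c|,\qquad|Dc^\top c|\ge k|c|.\tag{7}$$

*Step 2: the penalty decays quickly.* Let $P=|\hat c|^2$, and let $t_1$ be the first time at which $\lambda P\le\sigma_0^3$. Before $t_1$, both $\Delta$ and $1/\lambda$ are $o(|\hat c|)$. While the path is in $\mathcal B_0$, (7) therefore gives
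$$k|\hat c|\le|\nabla P|\le C|\hat c|,\qquad\nabla\hat J=\lambda\big(\nabla P+o(|\hat c|)\big).$$
By Taylor's theorem and $\eta\lambda\to0$,
$$P(\theta-\eta\nabla\hat J)\le(1-k^2\eta\lambda/2)\,P(\theta).$$
Hence $|\hat c(\theta_t)|\le C\sigma_0e^{-k^2\lambda t/4}$, and the speed is at most $C\lambda\sigma_0e^{-k^2\lambda t/4}$. The total length is $O(\sigma_0)$, so the path stays in $\mathcal B_0$ when $\sigma_0$ is small. Each step has length $O(\eta\lambda)=o(1)$, and $t_1=o(1)$.

*Step 3: the useless feature survives.* Since $\Pi Dc(\bar\theta)^\top=0$, along this path
$$|\Pi\nabla\hat J|\le C+C\lambda(\sigma_0+\Delta)|\hat c|.$$
Summing over time gives $\Pi(\theta_{t_1}-\theta_0)=O(\sigma_0^2)+o(1)$.

By (7), $\Psi(\theta_{t_1})=o(1)$, so $b_{\theta_{t_1}}=o(1)$. Expanding $\Psi$ at $\bar\theta$ also gives $(I-\Pi)(\theta_{t_1}-\bar\theta)=O(\sigma_0^2)+o(1)$. Thus
$$\theta_{t_1}=\bar\theta+\sigma_0\Pi\omega+O(\sigma_0^2)+o(1).\tag{8}$$

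*Step 4: the surviving feature lowers the objective.* The function $\ell(t)-g(t)$ is the binary entropy of $1/(1+e^{-t})$. Near zero it equals $\log2-t^2/8+O(t^4)$. Hence $F=L-\sum_ec_e$ satisfies
$$F(\bar\theta+\zeta)=N\log2-\tfrac18\sum_e\mathbb E_e(\partial_\zeta f_{\bar\theta})^2+O(|\zeta|^3).$$
Let $\Gamma=\mathbb E(\partial_{\Pi\omega}h_{\bar\theta})^2$, which is positive because $\omega$ is generic. At time $t_1$ we have $\hat J\le F+\sigma_0^3+o(1)$. By (8),
$$\hat J(\theta_{t_1})\le N\big(\log2-\Gamma\sigma_0^2/8\big)+O(\sigma_0^3)+o(1).$$
For small $\sigma_0$, the claim holds with $\gamma=\Gamma\sigma_0^2/30$. $\square$

### B.3 Proof for Theorem 4.1

Fix $\gamma$ from Lemma B.4 and then $r$ from Lemma B.3. We may assume $t_1\le1$ and $|\theta_{t_1}-\bar\theta|\le1$.

**Part (a).** Since $J\ge0$ and $\dot J=-|\dot\theta|^2$, the flow exists for all time. It conserves $Q$. For $t\ge t_1$,
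$$J\le N(\log2-3\gamma),\qquad|c|\le\sqrt{N/\lambda},\qquad|\theta_t-\theta_{t_1}|\le\sqrt{Nt}.$$
For large $\lambda$, (3) shows that $|b|\le r$ implies $|b|\le r/2$. By continuity, $|b|\le r/2$ for all $t\ge t_1$. Lemma B.3 thus applies at all these times, and gives
$$\partial_\zeta J\ge L-NR^*-C|c|+2\lambda|c|^2-2C\lambda|c|^3.$$
For large $\lambda$ we have $2C|c|\le1/2$. Also $\lambda|c|^2/2-C|c|\ge-C^2/(2\lambda)$. Therefore
$$\partial_\zeta J\ge G:=J-NR^*-\frac{C^2}{2\lambda}.$$

For $t\ge1$ we have $|\zeta|^2\le C_1t^p$, with $C_1$ independent of $\lambda$. While $G>0$,
$$\dot G=-|\nabla J|^2\le-\frac{G^2}{C_1t^p}.$$
Integrating gives $G\le C_1/(t-1)$ if $p=0$, and $G\le C_1/\log t$ if $p=1$. These bounds persist if $G$ becomes nonpositive, because $G$ is nonincreasing. Finally, (2) and (3) give
$$J\ge NR(h_\theta)-C|b|+k\lambda|b|^2\ge NR(h_\theta)+\tfrac k2\lambda|b|^2-\frac{C^2}{2k\lambda}.$$
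This proves (a).

**Part (b).** Let $\mathcal B$ have radius $2+\sqrt{2N(T+1)}$, with $T$ chosen below.

We use a standard fact [12, Theorem 19.5 and Example 19.7]. Consider square-integrable functions indexed by a bounded Euclidean set, Lipschitz in the index with a square-integrable constant. Their empirical means converge uniformly at rate $O_{\mathbb P}(n^{-1/2})$.

Apply this fact to $\ell(yf_\theta)$, $g(yf_\theta)$ and their gradients. Apply Markov's inequality to the envelopes of their second derivatives. With probability at least $1-\delta$, we obtain $\Delta\le C_\delta/\sqrt n$ and the second-derivative bound required in Appendix B.2. Taking the constant in the theorem large makes $1/\lambda$, $\eta\lambda$ and $\lambda\Delta^2$ as small as desired. It thus suffices to argue in the limit (6).

Whenever $\theta\in\mathcal B$ and $\hat J\le N$, the next step has length $O(\eta\sqrt\lambda)=o(1)$. The Hessian of $\hat J$ is $O(\lambda)$ on $\mathcal B$, so a step within $\mathcal B$ lowers $\hat J$ by at least $\frac\eta2|\nabla\hat J|^2$. By induction, from time $t_1$ to the last iterate,
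$$\sum\eta|\nabla\hat J|^2\le2N,\qquad|\theta_t-\theta_{t_1}|\le\sqrt{2Nt},\tag{9}$$
and the iterates stay in $\mathcal B$. Since $b$ changes by $o(1)$ per step, the argument of part (a) again keeps $|b|\le r/2$.

By Assumption 3.3(a), a step changes $Q$ by at most a constant times its squared length. The path has bounded length and its steps are $o(1)$, so the total change in $Q$ is $o(1)$.

Lemma B.3 therefore applies at every iterate after $t_1$. Using $\lambda|\hat c|\le\sqrt{N\lambda}$ and $\sqrt\lambda\,\Delta=o(1)$, we get
$$\partial_\zeta\hat J\ge\hat L-NR^*+2\lambda|\hat c|^2-o(1)\ge\hat J-NR^*-o(1).$$
By (9), $|\zeta|^2\le C_1t$ for $t\ge1$, where $C_1$ does not depend on $T$.

Suppose $\hat J>NR^*+\varepsilon/2$ at the last iterate. By monotonicity, $|\nabla\hat J|^2\ge\varepsilon^2/(16C_1t)$ at all iterates with $1\le t<T$. Then (9) implies
$$2N\ge\frac{\varepsilon^2}{16C_1}\log\frac T2.$$
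Choose $T$ so that this fails. The last iterate then has $\hat J\le NR^*+\varepsilon/2$. By (2) and (3), it also has $|b|=o(1)$ and $NR(h_\theta)\le\hat J+o(1)$. This proves (b). $\square$

### B.4 Proof for Corollary 4.2

**Case 1.** Under either part of Assumption 3.2, $\mathbb E(-yv\cdot x)_+>0$ for all $v\ne0$. Hence $R$ has compact sublevel sets and a minimizer $h^*$. Since $\mathbb E[yx]\ne0$, we have $R^*<\log2$.

Every pair $(v\cdot x,b)$ is tangent everywhere, along a direction of norm $O(|v|+|b|)$. This gives Assumption 3.3 with $Q=0$ and $p=0$. Any nonzero $v$ orthogonal to $\mathbb E[yx]$ gives Assumption 3.4.

**Case 2.** Assumption 3.2(a) holds, and the stated $h^*$ is the Bayes logit given $x$. Since $\psi$ is odd, the first patch contributes $Az+bs$, where
$$A\pm b=\sum_ra_r\psi(w_{r,1}\pm w_{r,2}).$$
At $\bar\theta$, all linear functions of $(z,s,\xi)$ are tangent. This gives the conditions at the base point, with a coordinate of $\xi$ as the useless feature.

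Rescaling $a$ realizes $(h_\theta,b_\theta)$ along a direction of norm $|a|$. Now move each $w_{r,1}+w_{r,2}$ at rate $a_r$, keeping $w_{r,1}-w_{r,2}$ fixed. This changes $A+b$ at rate at least $|a|^2\inf\psi'$. It changes neither $A-b$ nor the output on the noise patch. The same holds with the signs exchanged. Thus $(h^*,0)$ and $(0,1)$ are tangent along directions of norm $O(1/|a|)$.

If $R(h_\theta)\le\log2-\gamma$, then $2\gamma\le\mathbb E|h_\theta|\le C|a||\theta|$. Hence $1/|a|\le C|\theta|/(2\gamma)$, which gives Assumption 3.3 with $Q=0$ and $p=1$.

**Case 3.** Put $P_\pm=W_\pm W_\pm^\top$ and $M=(P_+-P_-)/m$, so that $f_\theta=\sum_u\tilde u^\top M\tilde u$. Spurious patch $j$ contributes a constant plus $b_js_j$. Here $b_j$ is twice the entry of $M$ that pairs $\mathbf v_j$ with the constant coordinate. That entry does not affect the other patches. Thus $M\mapsto(h,b)$ is linear and onto $\mathcal H\times\mathbb R^K$.

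We have $\nabla_{W_\pm}f=\pm\frac2mXW_\pm$, where $X=\sum_u\tilde u\tilde u^\top$ is symmetric. Hence $Q=W_+^\top W_-$ satisfies Assumption 3.3(a). The matrix $Q(\bar\theta)$ has rank $d+1$. For small $q_0$, the $(d+1)$-st singular value of $Q(\theta)$ is therefore at least some $k>0$ whenever $|Q(\theta)-Q(\bar\theta)|\le q_0$.

The nonzero eigenvalues of $Q^\top Q$ are those of $P_+^{1/2}P_-P_+^{1/2}$. It follows that $P_-\succeq k^2P_+^{-1}$, and so
$$\Sigma:=P_++P_-\succeq2kI.$$
Given a symmetric $Y$, solve $G\Sigma+\Sigma G=mY$ for symmetric $G$. Then $|G|\le m|Y|/(4k)$. The direction $\dot W_\pm=\pm GW_\pm$ yields $\dot M=Y$, and its squared norm is
$$\operatorname{tr}(G\Sigma G)=\tfrac m2\langle G,Y\rangle\le C|Y|^2.$$
Every pair in $\mathcal H\times\mathbb R^K$ is thus tangent along a direction of norm at most a constant times its own norm. The argument of case 1 now applies in a basis of $\mathcal H$. $\square$

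### B.5 Proof for Proposition 4.3

Write $a=(A,b)$. The vector $(a,u)$ follows gradient flow on $J$, with time scaled by $2/m$. We have
$$c=Ma+O(|a|^2+\varsigma^2),\qquad D_ac=M+O(|a|+\varsigma),$$
where $M$ has rows $-\frac12(1-2\alpha,\,1-2\beta_e)$ and is invertible. On a small box $|a|,\varsigma\le r_1$, uniformly in $\sigma_p\le1$, the derivatives $\nabla L$ and $Dc$ are bounded, and
$$|a|\le C(|c|+\varsigma^2),\qquad|Dc^\top c|\ge k|c|.$$
Inside the box, $\frac d{dt}|c|^2\le C|c|-2k\lambda|c|^2$. Hence
$$|c_t|\le|c_0|e^{-k\lambda t}+C/\lambda,\qquad\int_0^t\lambda|c|\le C(1+t).$$

Gaussian integration by parts gives
$$\nabla_uJ=\sigma_p^2\,u\sum_e\mathbb E_e\big[\ell''(yf)+2\lambda c_e\,g''(yf)\big].$$
Thus $\dot\varsigma\le C\sigma_p^2(1+\lambda|c|)\varsigma$, and both claimed bounds hold until the path leaves the box. On the stated time interval, these estimates give $\varsigma_t\le r$ and $|a_t|\le C(r+1/\lambda)$. For small $r$ and large $\lambda$, the path therefore stays in the box. $\square$

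### B.6 Proof for Theorem 4.4

We show that the plane $b=1$ is a barrier for $J$, and that ERM crosses it. Throughout, $\tau\le1$, and $\Phi$ is the standard normal distribution function.

*Step 1: two general bounds.* We have $\ell(t)\ge(-t)_+$, $g(t)\ge(-t)_+-1$ and $\mathbb E_e|S|\le3$. Therefore
$$\min\{L_e,\ c_e+1\}\ge k|v|-3|b|.\tag{10}$$
For $t\le0$, $|g(t)|\le\ell(t)$. For $t\ge0$, $|\ell'(t)|\le\min\{\ell(t),e^{-t}\}$, so
$$|g(t)|\le te^{-t/2}\sqrt{\ell(t)}\le\sqrt{\ell(t)}.$$
Hence $|c_e|\le L_e+\sqrt{L_e}$, and
$$L\le1\quad\Longrightarrow\quad|c|^2\le4L.\tag{11}$$

*Step 2: the barrier.* If $b\le1$, Jensen's inequality in $S$ gives
$$L\ge L_1\ge\mathbb E\,\ell(yv\cdot x+1)\ge l_0:=\ell(1)\Phi(-3).$$

Next let $b=1$ and $\tau=0$. If $v=0$, then $c_e=g(\mu_e)\ne0$. If $v\ne0$, Lemma B.1 shows that $\mu\mapsto\mathbb Eg(yv\cdot x+\mu)$ has negative derivative at each of its zeros. It therefore has at most one zero, so $c_1$ and $c_2$ cannot both vanish.

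By (10), $|c|\ge1$ on $b=1$ outside a compact set of $v$, uniformly in $\tau$. By continuity, there are $d_0,\tau_0>0$ such that $|c|^2\ge d_0$ on $b=1$ for all $\tau\le\tau_0$. Thus
$$J\ge l_0+\lambda d_0\quad\text{on }\{b=1\},\ \text{for every }\lambda\ge0.\tag{12}$$

*Step 3: ERM crosses the barrier.* Put $l=\min\{l_0,d_0,1\}/5$. Choose $B$ with $\ell(B)+\ell(2B)<l/2$. Then fix $\tau\in(0,\tau_0]$ so small that $\theta^\circ=(0,B)$ has $L(\theta^\circ)\le l/2$. Gradient flow on the convex function $L$ satisfies
$$L(\theta_T)\le L(\theta^\circ)+\frac{|\theta_0-\theta^\circ|^2}{2T}\le l\qquad\text{for }T\ge T_0:=(B+1)^2/l.$$
At such a point $b>1$, because $l<l_0$. By (11),
$$J\le l(1+4\lambda)<l_0+\lambda d_0.$$
Since $J$ does not increase during IRMv1 training, (12) forces $b>1$ forever.

*Step 4: the test error.* At all these times, $L\le1$ if $\lambda\le1$, and $|c|\le1$ if $\lambda\ge1$. In both cases (10) gives $k|v|\le3b+2\le5b$. A correct test prediction thus requires
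$$S+\frac5k|x|\ge0.$$
This event has probability below 1% once $\mu_{\rm te}$ is sufficiently negative. That proves (b).

For (a), apply case 1 of Corollary 4.2 with Assumption 3.2(b). The risk $R$ is coercive, and its unique minimizer is the Bayes logit $v^*=(6,0)$. By Theorem 4.1(a),
$$\lim_{\lambda\to\infty}\ \limsup_{t\to\infty}\,|\theta_t-(v^*,0)|=0.$$
The test error is continuous at $(v^*,0)$, where it equals $\Phi(-3)<0.002$. This proves (a). $\square$
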